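# Robust Interpolation with Neural Kernels Learns Nothing from Subexponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghunathan et al. (2020) showed that fitting label-preserving perturbations can raise the standard error of a minimum norm interpolant. We show that in high dimension the loss is total and occurs for every target. Take inputs on the unit sphere of $\mathbb R^d$ whose low-order moments are uniform, and the tangent kernel of a ReLU network of any fixed depth. The minimum norm predictor that fits each training label on a ball of radius $1/d$ is asymptotically no better than a constant, at every sample size $d\le n\le e^{o(d)}$. This includes noiseless problems that standard training solves with $O(d\log d)$ samples and for which the function class contains a predictor with zero robust error. For polynomial $n$, the critical radius is $d^{-3/2}$ up to logarithms. When only the last layer is trained, arbitrarily small radii cause the collapse. Minimum norm robust self-training also fails until the unlabeled sample is exponential, while polynomially many unlabeled points suffice if they are left unperturbed. We prove versions of the collapse for approximate fitting and for maximum margin classification.

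## 1 Introduction

Adversarial training asks a model to predict the training label throughout a neighborhood of each training input. It often lowers accuracy on clean test data. Early explanations assumed that no accurate and robust predictor exists (Tsipras et al., 2019), or that the model cannot express one (Nakkiran, 2019).

Raghunathan et al. (2019, 2020) identified a cause that needs neither assumption. With finite data, a minimum norm interpolant can lose a global trend while fitting local structure. Their main example is a one-dimensional staircase fitted by splines. They suggested that the harm disappears with enough labeled data, and proved that robust self-training (RST) removes it in linear regression given infinite unlabeled data. Three questions remain. Does the mechanism operate for neural network models and full perturbation balls, or only in designed examples? How much accuracy is lost? How much data is enough?

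In this work, we answer these questions for infinitely wide ReLU networks in the kernel regime.

- **Every target is lost, for exponentially long.** The robust interpolant explains a vanishing amount of the variance of the label as long as $\log n=o(d)$ (Theorem 1). On a high-dimensional staircase with consistent perturbations, standard training needs $O(d\log d)$ samples, while robust training still fails at $e^{\Omega(d)}$ (Corollary 1).
- **Very small perturbations suffice.** For the tangent kernel, we locate the transition from harmless to total collapse at radius $d^{-3/2}$, up to logarithms (Proposition 3).
- **How unlabeled data are used matters.** Minimum norm RST needs exponentially many unlabeled points. A variant that does not perturb them needs polynomially many, and we determine that number up to logarithms (Theorem 4).

The explanation is a comparison of two costs. An accurate predictor has gradient of order $\sqrt d$ at a typical input, and robust training must cancel this gradient on every training ball. It is much cheaper to place an isolated plateau on each ball and ignore the signal. The main technical step is to construct exactly flat plateaus on exponentially many balls, at a cost that does not depend on the dimension.

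## 2 Setup

Inputs lie on the unit sphere $S\subset\mathbb R^d$, with uniform measure $U$ and spherical gradient $\nabla$. We observe $n\ge d$ independent pairs $(x_i,y_i)\sim P$, where $\mathbb Ey^2\le1$. The perturbation set $T(x)=B(x,\sigma)$ is the closed geodesic ball of radius $\sigma$. The standard error, robust error and robust training error are

$$L_{\rm std}(f)=\mathbb E(f(x)-y)^2,\qquad L_{\rm rob}(f)=\mathbb E\sup_{z\in T(x)}(f(z)-y)^2,$$

$$\hat L_{\rm rob}(f)=\frac1n\sum_{i=1}^n\sup_{z\in T(x_i)}(f(z)-y_i)^2 .$$

The best constant predictor has standard error $\operatorname{Var}(y)$. We call the marginal $P_x$ *uniform to order $q$* if it agrees with $U$ on polynomials of degree at most $q$.

**Kernels.** Let $K(x,x')=h(\langle x,x'\rangle)$, where $h(t)=\sum_jh_jt^j$ does not depend on $d$ and $h(1)=1$. Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$. We assume that $h$ has *order* $\nu>0$, $\nu\ne1$, meaning

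$$h_j\ge c(1+j)^{-1-\nu},\qquad \sum_{k\ge j}h_k\le C(1+j)^{-\nu}\qquad(j\ge0).\tag{1}$$

Consider a fully connected ReLU network of fixed depth with a bias in its first layer. Its tangent kernel has order $1/2$, and the kernel for training its last layer has order $3/2$ (Appendix A).

**Minimum norm estimators.** We study the two estimators of Raghunathan et al. (2020):

$$\hat f_{\rm std}=\arg\min\{\|f\|:f(x_i)=y_i\text{ for all }i\},\qquad \hat f_{\rm aug}=\arg\min\{\|f\|:\hat L_{\rm rob}(f)=0\}.$$

If adversarial training by kernel gradient descent from zero converges to zero error, its limit is $\hat f_{\rm aug}$. This is because the iterates stay in the closed span of the $K(z,\cdot)$ with $z\in\bigcup_iT(x_i)$.

**Notation.** The positive constants $c,C$ depend only on $h$ unless stated otherwise, and $d\ge C$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_P,\|\cdot\|_U$ for $L^2$ norms. Put

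$$\Lambda=d\,\min\{1,(\sigma^2d)^{1-\nu}\}.$$

For $\sigma\le d^{-1/2}$, this equals $\sigma d^{3/2}$ for the tangent kernel and $d$ for last-layer training.

## 3 Analysis in the kernel regression setting

### 3.1 Simple illustrative problem

Fix a unit vector $u$ and an integer $2\le s\le d$. Replace the law of $\langle u,x\rangle$ under $U$ by its $s$-point Gauss quadrature rule, and keep $x$ uniform given $\langle u,x\rangle$. Set $y=\sqrt d\,\langle u,x\rangle$, so that $\operatorname{Var}(y)=1$. We call this the *staircase with $s$ stairs*.

The inputs are uniform to order $2s-1$. They lie on $s$ latitudes that are at least $1/\sqrt{sd}$ apart (Appendix D). When $\sigma<1/(2\sqrt{sd})$, rounding to the nearest latitude has zero robust error, so the perturbations are consistent. On clean inputs the target is linear.

There are two natural ways to fit the training balls. One keeps the linear function and cancels its slope on each ball, at a cost in squared norm of about $\Lambda$ per ball. The other places a plateau of height $y_i$ on each ball, at a cost of about $\log^\nu n$ per ball. This suggests a collapse when $\Lambda\gg\log^\nu n$. We now prove that it occurs, whatever the target.

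### 3.2 General characterizations

Define

$$\eta_n=\begin{cases}(\log n)^\nu/\Lambda,&\nu<1,\\[1mm] \dfrac{\log n}{d}\Big(\log\dfrac d{\log n}\Big)^{\nu-1},&\nu>1.\end{cases}$$

**Theorem 1.** *Suppose that*

$$d\le n\le e^{cd},\qquad 0<\sigma\le\frac{c}{\sqrt{d\log n}},\qquad P_x\text{ is uniform to order }2\lceil\log n\rceil.\tag{2}$$

*Then, for any conditional law of $y$ with $\mathbb Ey^2\le1$, with probability at least $0.99$ the estimator $\hat f_{\rm aug}$ exists and*

$$L_{\rm std}(\hat f_{\rm aug})\ge\operatorname{Var}(y)-C\sqrt{\eta_n}.$$

For the tangent kernel at $\sigma=1/d$, we have $\eta_n=\sqrt{(\log n)/d}$. For $\nu>1$, the bound does not depend on $\sigma$ at all.

**Corollary 1.** *For every $\epsilon>0$ there is $\gamma>0$ such that, for large $d$, the staircase with $s=\lfloor\gamma d\rfloor$ stairs and $\sigma=1/d$ has the following properties.*

1. *Some $f^\star\in\mathcal H$ has $L_{\rm rob}(f^\star)=0$, and $L_{\rm std}(\hat f_{\rm aug})\to0$ in probability as $n\to\infty$.*
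2. *For each $n\ge d$, with probability at least $0.99$, $L_{\rm std}(\hat f_{\rm std})\le Cd\log n/n$.*
3. *For each $d\le n\le e^{s-1}$, with probability at least $0.99$, $L_{\rm std}(\hat f_{\rm aug})\ge1-\epsilon$.*

The harm therefore does vanish with infinite data, but only after exponentially many samples. Since $L_{\rm rob}\ge L_{\rm std}$, nothing is gained in robust error over the linear function, which has $L_{\rm rob}\le1/d$.

Theorem 1 follows from the next two propositions, proved in Appendices B and C.

**The cost of memorizing.** The first is deterministic, and its norm bound is free of the dimension.

**Proposition 1.** *Let $x_1,\dots,x_n\in S$ satisfy $|x_i-x_j|\ge1$ for $i\ne j$. For any reals $t_1,\dots,t_n$, some $f\in\mathcal H$ equals $t_i$ on $B(x_i,c/\sqrt{d\log n})$ for every $i$ and satisfies*

$$\|f\|^2\le C(\log n)^\nu\sum_it_i^2 .$$

**The cost of being accurate.** Put $\kappa=d\,\eta_n/(\log n)^\nu$. Under (2), we have $\kappa\le d/\Lambda$.

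**Proposition 2.** *Under (2), with probability at least $0.999$, every $f\in\mathcal H$ that is constant on each $T(x_i)$ satisfies*

$$L_{\rm std}(f)\ge\operatorname{Var}(y)-C\|f\|\sqrt{\frac{\kappa}{nd}}-\frac C{\sqrt n}.$$

This bound is uniform over $f$. The collapse thus affects every robust interpolant whose norm is within a constant factor of the minimum.

**Safe radii.** For $\nu<1$, the dependence on $\sigma$ in Theorem 1 is sharp up to logarithms.

**Proposition 3.** *Let $\nu<1$ and $y=\sqrt d\langle u,x\rangle$. Under (2), with probability at least $0.99$,*

$$L_{\rm std}(\hat f_{\rm aug})\le C\,(d/n+\Lambda)\log n .$$

Take the tangent kernel and $n\gg d\log d$. Within the range (2), the error tends to $0$ if $\sigma\ll d^{-3/2}/\log n$. It is at least $1-o(1)$ if $\sigma\gg d^{-3/2}\sqrt{\log n}$.

### 3.3 Approximate fitting and classification

A weaker bound holds without exact fitting or uniform moments, and for larger radii. The proofs for this subsection are in Appendix F.

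**Theorem 2.** *Let $1/n\le\sigma\le1/8$ and $A\ge1$. Assume:*

*(i) $\operatorname{Var}p(x)\le(A^2/d)\,\mathbb E|\nabla p(x)|^2$ for all polynomials $p$ of degree at most $\lceil14\log n\rceil$;*

*(ii) $\Pr(|\langle x,x'\rangle|>1/2)\le n^{-8}$ for independent $x,x'\sim P_x$.*

*Then, with probability at least $0.99$, every $f\in\mathcal H$ satisfies*

$$L_{\rm std}(f)\ge\operatorname{Var}(y)-\frac{CA\log n}{\sigma\sqrt d}\left(\hat L_{\rm rob}(f)^{1/2}+\sigma^{\min(\nu,1)}\frac{\|f\|}{\sqrt n}\right).$$

Any minimizer of $\hat L_{\rm rob}(f)+\lambda\|f\|^2$ with $\lambda>0$ has norm at most $\|\hat f_{\rm aug}\|$. For the tangent kernel and $\sigma\le c/\sqrt{d\log n}$, Proposition 1 then bounds the contribution of the norm by $O(A(\log n)^{5/4}/\sqrt{\sigma d})$. The linear function of Section 3.1 has robust training error at most $\sigma^2d$. So whenever the norm term is small, pushing the robust training error well below $\sigma^2d/(A\log n)^2$ already destroys standard accuracy.

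**Classification.** Margin constraints do not force flatness, but they cause a similar collapse at larger radii.

**Theorem 3.** *Let $y$ be uniform on $\{\pm1\}$, and let both class-conditional laws have density at most $B$ with respect to $U$. Let constants depend on $B$. Suppose $d\le n\le e^{cd}$ and $C\sqrt{(\log n)/d}\le\sigma\le c/\sqrt{\log n}$. Let $\hat f$ minimize $\|f\|$ subject to $y_if\ge1$ on every $T(x_i)$. With probability at least $0.99$, $\hat f$ exists and*

$$\mathbb E[y\hat f(x)]\le\frac{C(\log n)^{(3+\nu)/2}}{\sigma\sqrt d}.$$

When the right side tends to zero, Jensen's inequality shows that the clean hinge and logistic losses are asymptotically no better than those of the zero predictor. Appendix F also transfers the bound to problems with zero optimal robust error.

## 4 Robust self-training

### 4.1 General formulation

RST (Carmon et al., 2019; Najafi et al., 2019; Uesato et al., 2019) assigns pseudo-labels $\tilde y_j$ to $m$ further independent inputs $\tilde x_j\sim P_x$, and trains robustly on all $\bar n=n+m$ points. By Proposition 1, all of its standard and robust training losses can be made zero together. We compare two minimum norm solutions.

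- $\hat f_{\rm rst}$ equals $y_i$ on each $T(x_i)$ and $\tilde y_j$ on each $T(\tilde x_j)$.
- $\hat f_{\rm mix}$ equals $y_i$ on each $T(x_i)$, but is required to equal $\tilde y_j$ only at the point $\tilde x_j$.

### 4.2 Robust self-training for kernel regression

**Theorem 4.** *Suppose $n\ge d$ and (2) holds with $\bar n$ in place of $n$. Each statement below holds with probability at least $0.99$.*

*(a) For any target, any $B\ge1$, and all pseudo-labels with $\sum_j\tilde y_j^2\le Bm$, including correct ones,*

$$L_{\rm std}(\hat f_{\rm rst})\ge\operatorname{Var}(y)-C\sqrt{B\eta_{\bar n}} .$$

*(b) For $y=\sqrt d\langle u,x\rangle$ and $\tilde y_j=\hat f_{\rm std}(\tilde x_j)$,*

$$1-C\sqrt{\frac{\bar n(\log\bar n)^{\nu+1}}{n\Lambda}}\ \le\ L_{\rm std}(\hat f_{\rm mix})\ \le\ C\Big(\frac dn+\frac{n\Lambda}{\bar n}\Big)(\log\bar n)^{\nu+2}.$$

See Appendix E for the proof. On the problem of Corollary 1, part (a) shows that minimum norm RST needs $e^{\Omega(d)}$ points, even with a perfect teacher. The guarantee of Raghunathan et al. for infinite unlabeled data therefore has no subexponential counterpart for this estimator.

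Part (b) keeps zero robust training error on the labeled data. Up to logarithms, $\Lambda\le d$ unperturbed points per perturbed point are necessary and sufficient to restore standard accuracy.

## 5 Related Work

**Existence of a tradeoff.** The estimators, the staircase and the opposition between local and global structure come from Raghunathan et al. (2019, 2020). Their examples give polynomial error ratios on specially chosen distributions. Donhauser et al. (2021) show that interpolation can hurt robust generalization in noiseless linear models. Hassani and Javanmard (2022) analyze adversarially trained random features with sample size proportional to dimension. Lin et al. (2022) observe that augmentation of vanishing strength can change a linear interpolant.

Other lower bounds concern the *robust* error of standard interpolants (Hao and Zhang, 2024; Peng and Yang, 2026; Hou, 2026) or of restricted models (Allen-Zhu and Li, 2020; Li et al., 2022). Ours concern the *standard* error of robustly trained models, for all targets and up to exponential sample sizes.

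**Adversarial training of wide networks.** Gao et al. (2019) and Zhang et al. (2020) prove that wide networks reach small robust training loss. The latter use approximate robust fits of separated data, whereas Proposition 1 gives exact fits. Under a linearized attack without a ball constraint, Fu and Wang (2024) find that long training returns to the standard interpolant. Theorem 1 shows that the exact minimax objective behaves differently.

**Mitigating the tradeoff.** Attias et al. (2022) characterize the label complexity of semi-supervised robust learning. Hanneke and Shaeiri (2026) attain the standard rates for robust learning of VC classes. These results design the learner, while we analyze the minimum norm one.

**Techniques.** Combining isoperimetry with a complexity bound to gain a factor $d$ is the idea behind the law of robustness of Bubeck and Sellke (2021). Splitting a kernel by degree follows Ghorbani et al. (2021). We also use ridge representations of spline kernels (see Bach, 2023), the Neumann series argument of Donoho and Stark (1989), and localization by the wave equation (Cheeger et al., 1982).

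## 6 Conclusion

For neural kernels in high dimension, memorizing the training balls costs less than flattening an accurate predictor on them. The minimum norm bias therefore discards the signal, and exponentially many samples are needed to reverse this preference.

Our results concern the kernel regime and real-valued losses. They do not rule out recovering some signal by rescaling or thresholding the output. Feature learning may make flat regions much cheaper, and it remains open how much of the collapse survives it.

## A Facts about the kernels

### A.1 ReLU kernels satisfy (1)

Let $\phi_0(t)=\frac12+\frac1\pi\arcsin t$, and define $\phi_1$ by $\phi_1'=\phi_0$ and $\phi_1(0)=1/\pi$, so that $\phi_1(1)=1$. With input $(x,1)/\sqrt2$, the usual recursion (Bietti and Mairal, 2019) is

$$\Sigma_0=\Theta_0=\tfrac{1+t}2,\qquad\Sigma_l=\phi_1(\Sigma_{l-1}),\qquad\Theta_l=\Theta_{l-1}\phi_0(\Sigma_{l-1})+\Sigma_l .$$

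With $q\ge1$ hidden layers, the last-layer kernel is $\Sigma_q$ and the normalized tangent kernel is $\Theta_q/(q+1)$.

All Taylor coefficients are nonnegative. Coefficientwise, $\Sigma_q\ge2^{1-q}\phi_1(\Sigma_0)$ and $\Theta_q\ge2^{-q}\phi_0(\Sigma_0)$. The $k$th coefficient of $\phi_0$ is at least $ck^{-3/2}$ for odd $k$, and that of $\phi_1$ is at least $ck^{-5/2}$ for even $k\ge2$. The coefficient of $t^j$ in $\Sigma_0^k$ is $2^{-k}\binom kj$, which is at least $c(1+j)^{-1/2}$ for $2j<k\le2j+\sqrt j+2$. Summing over these $k$ gives the lower bounds in (1).

By induction, $\Theta_q$ and $\Sigma_q'$ are $\frac12$-Hölder on $[0,1]$. A series $F=\sum a_kt^k$ with $a_k\ge0$ satisfies $\sum_{k\ge j}a_k\le2(F(1)-F(1-1/j))$. Applying this to $\Theta_q$ and $\Sigma_q'$ gives the upper bounds.

### A.2 Spherical harmonics

We use standard facts from Atkinson and Han (2012). Harmonics of degree $j$ form a space of dimension $N_j$, on which $-\Delta$ has eigenvalue $e_j=j(j+d-2)$. Its reproducing kernel in $L^2(U)$ is $N_jQ_j(\langle x,x'\rangle)$, where $Q_j(1)=1$ and $Q_j'(1)=e_j/(d-1)$. Differentiating this kernel shows that a unit directional derivative at a point is a functional of squared norm $N_je_j/(d-1)$ on the space.

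We have $t^k=\sum_{j\le k}\pi_{kj}Q_j(t)$ for a probability vector $(\pi_{kj})_j$. Differentiating at $1$ gives

$$\sum_j\pi_{kj}\frac{e_j}{d-1}=k.\tag{3}$$

Put $b_j=\sum_kh_k\pi_{kj}>0$, so that $\sum b_j=1$. If $f=\sum f_j$ is the harmonic expansion, then $\|f\|^2=\sum_jN_j\|f_j\|_U^2/b_j$.

### A.3 Functions that vanish on the sample

**Lemma 1.** *For any $P_x$, with probability at least $1-\delta$, every $f\in\mathcal H$ that vanishes at $x_1,\dots,x_n$ satisfies $\|f\|_P^2\le9\|f\|^2\log(n/\delta)/n$.*

*Proof.* Consider $n$ independent, identically distributed vectors in the unit ball of a separable Hilbert space, with population and empirical second moment operators $\Sigma,\hat\Sigma$. Let $t=9\log(n/\delta)/n$. Rudi et al. (2014, Lemma 3.6) show that $\Sigma+tI\preceq2(\hat\Sigma+tI)$ with probability at least $1-\delta$ when $t\le\|\Sigma\|$. For larger $t$ this is automatic. Apply it to the vectors $K(x_i,\cdot)$, noting that $\hat\Sigma f=0$. ∎

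## B Proof of Proposition 1

We work in $\mathbb R^d$ with a high-frequency kernel. For $\Omega\ge1$, put

$$\Phi(r)=\int_\Omega^\infty e^{-\omega^2r/2}\omega^{-1-2\nu}\,d\omega,\qquad K_\Omega(x,x')=\Phi(|x-x'|^2).$$

Let $\mathcal H_\Omega$ be its Hilbert space, with norm $\|\cdot\|_\Omega$. On $S$, the coefficient of $\langle x,x'\rangle^j$ in $K_\Omega$ is at most

$$\frac1{j!}\int_1^\infty e^{-\omega^2}\omega^{2j-1-2\nu}\,d\omega\le C(1+j)^{-1-\nu}\le Ch_j .$$

Hence $\|f|_S\|\le C\|f\|_\Omega$.

For $w\sim N(0,I_d)$, we have

$$K_\Omega(x,x')=\tfrac12\,\mathbb E_w\int_{|\omega|\ge\Omega}e^{i\omega\langle w,x-x'\rangle}|\omega|^{-1-2\nu}\,d\omega .$$

So if $G(\tau)=\int_{|\omega|\ge\Omega}e^{i\omega\tau}\hat G(\omega)\,d\omega$, this feature representation gives

$$\big\|\mathbb E_w[a(w)G(\langle w,\cdot\rangle)]\big\|_\Omega^2\le2\,\mathbb Ea(w)^2\int|\hat G(\omega)|^2|\omega|^{1+2\nu}\,d\omega.\tag{4}$$

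### B.1 Representing polynomials on one ball

**Lemma 2.** *There is $c_0\in(0,1/100]$ with the following property. For every $\rho>0$ and integer $M\ge0$, some real function $G$ with spectrum in $\{|\omega|\ge c_0/\rho\}$ equals $\tau^M$ on $[-\rho,\rho]$ and satisfies*

$$\int|\hat G|^2|\omega|^{1+2\nu}\,d\omega\le C\rho^{-2\nu}(3\rho)^{2M}.$$

*Proof.* By scaling, take $\rho=1$. Work in the Sobolev space $H^r(\mathbb R)$, with $r=\lceil\nu+1/2\rceil$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported on $[-2,2]$. Let $\Pi$ project onto frequencies $|\omega|<c_0$.

By Cauchy–Schwarz, $\Pi F$ and its derivatives are uniformly bounded by $C\sqrt{c_0}\|F\|_{L^2}$. So $\chi\Pi$ has norm at most $1/2$ on $H^r$ when $c_0$ is small. Put $F=(I-\chi\Pi)^{-1}(\chi\tau^M)$ and $G=F-\Pi F$. On $[-1,1]$, we have $G=F-\chi\Pi F=\tau^M$. Also $\|G\|_{H^r}\le2\|\chi\tau^M\|_{H^r}\le C3^M$. ∎

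**Lemma 3.** *Let $0<\rho\le c_0/\Omega$. Let $A$ be a tensor of order $k$, let $b\ge0$ be an integer, and put $M=k+2b$. On the ball $|p|\le\rho/(2\sqrt d)$, the polynomial $\langle A,p^{\otimes k}\rangle|p|^{2b}$ agrees with a function of $\mathcal H_\Omega$-norm at most $C\rho^{-\nu}(9\rho)^M|A|$.*

*Proof.* We may assume $A$ is symmetric. Let $\mathrm{He}_k$ be the Hermite tensor, and put

$$a(w)=\frac{2^bb!}{M!}\langle A,\mathrm{He}_k(w)\rangle .$$

Gaussian integration by parts and Hermite orthogonality give

$$\mathbb E[a(w)\langle w,p\rangle^M]=\langle A,p^{\otimes k}\rangle|p|^{2b},\qquad\mathbb Ea^2=\frac{4^b\,b!^2\,k!}{M!^2}|A|^2\le\frac{2^M}{M!}|A|^2 .$$

We next restrict this representation to weights of typical length. Write $w=R\theta$ with $R=|w|$, and put $a_0(\theta)=\mathbb E[a(w)R^M\mid\theta]$. Since $R$ is independent of $\theta$ and $\mathbb ER^{2M}=\prod_{i<M}(d+2i)\le d^MM!$, we have $\mathbb Ea_0^2\le(2d)^M|A|^2$.

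The event $E=\{\sqrt d/2\le R\le2\sqrt d\}$ has probability at least $1/2$. Put $a_1(w)=a_0(\theta)R^{-M}\mathbf 1_E/\Pr(E)$. Then

$$\mathbb E[a_1(w)\langle w,p\rangle^M]=\mathbb E[a(w)\langle w,p\rangle^M],\qquad\mathbb Ea_1^2\le2\cdot8^M|A|^2 .$$

On $E$, we have $|\langle w,p\rangle|\le\rho$ throughout the ball. We can therefore replace $\langle w,p\rangle^M$ by $G(\langle w,p\rangle)$, with $G$ from Lemma 2. Now apply (4) and $3\sqrt8<9$. ∎

### B.2 Gluing the balls together

**Lemma 4.** *Let $\Omega^2=C_0\log n$ for a large constant $C_0$, and let $\rho=c_0/\Omega$. Suppose $|x_i-x_j|\ge1$ for $i\ne j$. For any $g_1,\dots,g_n\in\mathcal H_\Omega$, some $g\in\mathcal H_\Omega$ agrees with $g_i$ on the Euclidean ball of radius $\rho/(2\sqrt d)$ about $x_i$, for every $i$, and satisfies $\|g\|_\Omega^2\le2\sum\|g_i\|_\Omega^2$.*

*Proof.* Let $V_i$ be the span of the $K_\Omega(z,\cdot)$ with $z$ in the $i$th ball. We show that these spaces are nearly orthogonal. For $i\ne j$, take

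$$F=\int K_\Omega(x_i+p,\cdot)\,d\alpha(p)\in V_i,\qquad F'=\int K_\Omega(x_j+q,\cdot)\,d\beta(q)\in V_j,$$

where $\alpha,\beta$ are finitely supported signed measures. With $v=x_i-x_j$,

$$\langle F,F'\rangle_\Omega=\iint\Phi(|v|^2+\delta)\,d\alpha\,d\beta,\qquad\delta=2\langle v,p\rangle-2\langle v,q\rangle+|p|^2+|q|^2-2\langle p,q\rangle .$$

Expand $\Phi$ in its Taylor series at $|v|^2$, and multiply out the powers of $\delta$. With $\hat v=v/|v|$, each term is a multiple of

$$\langle\hat v,p\rangle^a|p|^{2b}\,\langle\hat v,q\rangle^{a'}|q|^{2b'}\,\langle p,q\rangle^k .$$

Its integral is the inner product of the tensor $\int\langle\hat v,p\rangle^a|p|^{2b}p^{\otimes k}d\alpha$ with the corresponding tensor for $\beta$. Test the first tensor against a unit tensor $A$, and apply Lemma 3 to $A\otimes\hat v^{\otimes a}$. By the reproducing property and translation invariance, its Frobenius norm is at most $C\rho^{-\nu}(9\rho)^{a+2b+k}\|F\|_\Omega$. The same argument applies to the second tensor.

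Thus each factor of $p$ or $q$ contributes at most $9\rho$. Put $\bar\delta=4|v|(9\rho)+4(9\rho)^2$. Since $\rho\le1/100$ and $|v|\ge1$, we have $|\delta|\le\bar\delta\le|v|^2/2$, so the series converges. The derivatives of $\Phi$ alternate in sign, and therefore

$$\frac{|\langle F,F'\rangle_\Omega|}{\|F\|_\Omega\|F'\|_\Omega}\le C\rho^{-2\nu}\sum_{l\ge0}\frac{|\Phi^{(l)}(|v|^2)|}{l!}\bar\delta^{\,l}=C\rho^{-2\nu}\Phi(|v|^2-\bar\delta)\le Ce^{-\Omega^2/4}\le\frac1{2n}.$$

It follows that $\|\sum F_i\|_\Omega^2\ge\frac12\sum\|F_i\|_\Omega^2$ whenever $F_i\in V_i$. So the functional $\sum F_i\mapsto\sum\langle g_i,F_i\rangle_\Omega$ is well defined, with squared norm at most $2\sum\|g_i\|_\Omega^2$. Its Riesz representer is the required $g$. ∎

Lemma 3 with $M=0$ gives $g_i$ equal to $t_i$ on the $i$th ball, with $\|g_i\|_\Omega^2\le C\rho^{-2\nu}t_i^2\le C(\log n)^\nu t_i^2$. Glue these functions by Lemma 4 and restrict to $S$. This proves Proposition 1. ∎

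## C Proofs of Proposition 2 and Theorem 1

Put $D=\lceil\log n\rceil$ and $\varepsilon=(4D/(d-1))^{D/2}$. If $c$ in (2) is small, then $D\le d$ and $\varepsilon\le n^{-4-\nu}$. For independent $x,x'\sim P_x$, moment matching gives

$$\mathbb E\langle x,x'\rangle^{2D}\le(2D/d)^D.\tag{5}$$

### C.1 High degrees are small on test data

**Lemma 5.** *If $Y$ is a harmonic of degree $j>D$, then $\|Y\|_P^2\le\varepsilon N_j\|Y\|_U^2$ and $\|\nabla Y\|_P^2\le\varepsilon N_je_j\|Y\|_U^2$.*

*Proof.* Laplace's formula states that $Q_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has squared modulus at most $\min(1,t^2+\zeta^2)$, so $Q_j(t)^2\le\mathbb E(t^2+\zeta^2)^D$. By (5) and the analogous bound for $\zeta$, we get $\mathbb EQ_j(\langle x,x'\rangle)^2\le\varepsilon^2$.

Take an $L^2(U)$-orthonormal basis of the degree $j$ harmonics. Its second moment matrix under $P_x$ has squared Frobenius norm $N_j^2\,\mathbb EQ_j^2$, hence operator norm at most $\varepsilon N_j$. This is the first claim.

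For the second, use the rotation generators $R_{ab}=x^{(a)}\partial_b-x^{(b)}\partial_a$. They preserve each harmonic space and satisfy $|\nabla Y|^2=\sum_{a<b}(R_{ab}Y)^2$. Apply the first claim to each $R_{ab}Y$, and use $\|\nabla Y\|_U^2=e_j\|Y\|_U^2$. ∎

### C.2 Smoothing that preserves flatness

Functions in $\mathcal H$ need not be differentiable when $\nu<1$. With $r=\sigma/2$, define

$$\Psi=\frac1r\int_0^r\cos\big(\tau\sqrt{-\Delta}\big)\,d\tau .$$

This operator multiplies degree $j$ by $\psi_j=\sin(r\sqrt{e_j})/(r\sqrt{e_j})$, with $\psi_0=1$. By (2), $\psi_j\ge1/2$ for $j\le D$. For all $j$,

$$\frac{\psi_j^2e_j}{d-1}\le\min\Big\{\frac{e_j}{d-1},\,J\Big\},\qquad J=\frac4{\sigma^2(d-1)}\ge1 .$$

Let $\ell\ge0$ be the largest integer with $\binom{d+\ell}\ell\le\sqrt n$. Then $\ell\le D$. Maximality gives $(\ell+1)\log\frac{2ed}{\ell+1}\ge\frac12\log n$, and hence $\ell+1\ge c\log n/\log(d/\log n)$. By (3), concavity of the minimum, and (1),

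$$\sum_{j>\ell}b_j\frac{\psi_j^2e_j}{d-1}\le\sum_{k>\ell}h_k\min(k,J)\le\begin{cases}CJ^{1-\nu},&\nu<1\\ C(\ell+1)^{1-\nu},&\nu>1\end{cases}\ \le C\kappa.\tag{6}$$

By (6) and Cauchy–Schwarz, the series for $\nabla\Psi f$ converges uniformly. So $\Psi f$ is continuously differentiable for every $f\in\mathcal H$.

The wave equation has unit propagation speed: $\cos(\tau\sqrt{-\Delta})$ enlarges the support of an $L^2$ function by at most $|\tau|$ (see Cheeger et al., 1982). If $f$ is constant on $B(x_i,\sigma)$, apply this to $f$ minus that constant. Then $\Psi f$ is constant on $B(x_i,\sigma/2)$, and so

$$\nabla\Psi f(x_i)=0.\tag{7}$$

### C.3 Proof of Proposition 2

The harmonic spaces of degree at most $D$ are mutually orthogonal in $L^2(P)$. Let $Y_j$ be the $L^2(P)$ projection of $y$ onto degree $j$, so that $\sum_{j\le D}\|Y_j\|_P^2\le1$. Define a tangent vector field and a linear functional by

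$$v=\sum_{j=1}^D\frac{\nabla Y_j}{\psi_je_j},\qquad Z_x(f)=\langle\nabla\Psi f(x),v(x)\rangle .$$

Neither depends on the sample. We show that the population mean of $Z_x(f)$ is essentially $\operatorname{Cov}(f,y)$, and then compare it with the empirical mean.

*Population mean.* Write $f=p+g$, where $p$ contains the harmonic degrees at most $D$. Moment matching and integration by parts under $U$ give

$$\mathbb EZ_x(p)=\operatorname{Cov}(p,y),\qquad\mathbb E|v|^2=\sum_{j=1}^D\frac{\|Y_j\|_P^2}{\psi_j^2e_j}\le\frac4{d-1}.$$

Lemma 5, the triangle inequality, Cauchy–Schwarz and (6) give

$$\|g\|_P\le\sqrt\varepsilon\,\|f\|,\qquad\|\nabla\Psi g\|_P\le C\sqrt{\varepsilon d\kappa}\,\|f\| .$$

Since $\kappa\ge n^{-\nu}$, $d\le n$ and $\varepsilon\le n^{-4-\nu}$, we conclude that

$$\|g\|_P+|\mathbb EZ_x(f)-\operatorname{Cov}(f,y)|\le C\|f\|\sqrt{\kappa/(nd)}.\tag{8}$$

*Sampling error.* Let $W=\frac1n\sum_iZ_{x_i}-\mathbb EZ_x$, an average of independent centered functionals. It vanishes on constants. On degrees above $\ell$ we measure it against the $\mathcal H$ norm, and on degrees $1,\dots,\ell$ against the $L^2(U)$ norm. By Appendix A.2 and (6),

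$$\mathbb E\|W_{\rm high}\|^2\le\frac{C\kappa}{nd},\qquad\mathbb E\|W_{\rm low}\|^2\le\frac4{n(d-1)}\sum_{j\le\ell}\frac{N_je_j}{d-1}\le\frac C{\sqrt n}.$$

The last step uses $e_\ell\le2d^2$ and $\sum_{j\le\ell}N_j\le\binom{d+\ell}{\ell}\le\sqrt n$. By Markov's inequality, with probability at least $0.999$ both squared norms obey these bounds with a larger $C$. This event does not depend on $f$.

*Conclusion.* Let $f$ be constant on each training ball, and let $\varsigma^2=\operatorname{Var}f(x)$. By (7), $\mathbb EZ_x(f)=-W(f)$. The part of $f$ in degrees $1,\dots,\ell$ has $L^2(U)$ norm at most $(\operatorname{Var}p(x))^{1/2}\le\varsigma+\|g\|_P$. With (8), this gives

$$|\operatorname{Cov}(f,y)|\le C\|f\|\sqrt{\kappa/(nd)}+Cn^{-1/4}\varsigma .$$

Substitute into $L_{\rm std}(f)\ge\operatorname{Var}(y)-2\operatorname{Cov}(f,y)+\varsigma^2$ and minimize over $\varsigma$. ∎

### C.4 Proof of Theorem 1

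By (5), $\Pr(|\langle x,x'\rangle|>1/2)\le(8D/d)^D\le n^{-4}$. So the sample has pairwise distances at least $1$ with probability at least $1-n^{-2}$. Also $\sum y_i^2\le1000n$ with probability at least $0.999$. On these events, Proposition 1 shows that $\hat f_{\rm aug}$ exists and $\|\hat f_{\rm aug}\|^2\le Cn(\log n)^\nu$. Apply Proposition 2, and absorb its last term using $\eta_n\ge1/d\ge1/n$. ∎

## D Details for the staircase

**Moments and spacing.** The average of a polynomial over the latitude $\langle u,x\rangle=t$ is a polynomial in $t$ of no larger degree. Gauss quadrature is exact to degree $2s-1$, so the staircase is uniform to that order.

The nodes are the zeros of the Gegenbauer polynomial $C_s^\lambda$, with $\lambda=(d-2)/2$. The function $F(\theta)=(\sin\theta)^\lambda C_s^\lambda(\cos\theta)$ satisfies (Szegő, 1975, §4.7)

$$F''+\Big((s+\lambda)^2-\frac{\lambda(\lambda-1)}{\sin^2\theta}\Big)F=0 .$$

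The coefficient is at most $s^2+2s\lambda+\lambda\le3sd$. By Sturm comparison, consecutive zeros are at least $\pi/\sqrt{3sd}\ge1/\sqrt{sd}$ apart.

**The standard estimator.** The function $f_{\rm lin}(x)=\sqrt d\langle u,x\rangle$ satisfies $\|f_{\rm lin}\|^2\le d/h_1$. Whenever $y=f_{\rm lin}(x)$, Lemma 1 applied to $\hat f_{\rm std}-f_{\rm lin}$ gives, with probability at least $0.999$,

$$\|\hat f_{\rm std}\|^2\le Cd,\qquad L_{\rm std}(\hat f_{\rm std})\le Cd\log n/n.\tag{9}$$

**Proof of Corollary 1.** For $\gamma<1/4$, the closed $\sigma$-neighborhoods of the latitudes are disjoint. Hence some smooth $f^\star$ takes the correct constant value on each. For $\Omega=1$, the kernel $K_\Omega$ has spectral density at least $c_d(1+|\xi|)^{-d-2\nu}$, where $c_d>0$. So $\mathcal H_\Omega$ contains $C_c^\infty(\mathbb R^d)$, and $f^\star\in\mathcal H$. Since $\|\hat f_{\rm aug}\|\le\|f^\star\|$, Lemma 1 completes part 1.

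Part 2 is (9).

For part 3, we have $\lceil\log n\rceil\le s-1\le\gamma d$, so (2) holds when $\gamma$ is small. Also $\eta_n\le\gamma^\nu$ if $\nu<1$, and $\eta_n\le C\sqrt\gamma$ if $\nu>1$. Apply Theorem 1. ∎

**Proof of Proposition 3.** Apply Lemma 3 with $\rho=2\sigma\sqrt d$ to the polynomial $-\sqrt d\langle u,p\rangle$, and translate to $x_i$. This gives $g_i$ with $f_{\rm lin}+g_i=y_i$ on $T(x_i)$ and

$$\|g_i\|_\Omega^2\le Cd(\sigma^2d)^{1-\nu}=C\Lambda .$$

On the separation event of Appendix C.4, Lemma 4 yields a robust interpolant of squared norm at most $C(d+n\Lambda)$. The same bound holds for $\|\hat f_{\rm aug}\|^2$. Apply Lemma 1 to $\hat f_{\rm aug}-f_{\rm lin}$. ∎

## E Proof of Theorem 4

As in Appendix C.4, all $\bar n$ inputs are pairwise at distance at least $1$ with probability at least $1-\bar n^{-2}$.

**(a)** On the event $\sum y_i^2\le1000n$, Proposition 1 gives $\|\hat f_{\rm rst}\|^2\le CB\bar n(\log\bar n)^\nu$. Proposition 2 does not involve the values fitted on the balls, so we can apply it to all $\bar n$ inputs.

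**(b)** Put $\delta_j=\tilde y_j-f_{\rm lin}(\tilde x_j)$. By (9) and Markov's inequality, with probability at least $0.997$,

$$\sum_j\delta_j^2\le Cm\frac{d\log n}n,\qquad\sum_iy_i^2+\sum_j\tilde y_j^2\le C\bar n\log\bar n .$$

Proposition 1 gives $\|\hat f_{\rm mix}\|^2\le C\bar n(\log\bar n)^{\nu+1}$. Apply Proposition 2 to the $n$ labeled inputs. The lower bound follows from $\kappa\le d/\Lambda$ and $\Lambda\le n$.

For the upper bound, take $\Omega^2=C_0\log\bar n$. At each labeled input, cancel the slope of $f_{\rm lin}$ as in Proposition 3, using $\rho=c_0/\Omega$ instead if $\nu>1$. In both cases the squared norm is at most $C\Lambda(\log\bar n)^\nu$. At $\tilde x_j$, use a plateau of height $\delta_j$. Lemma 4 then gives

$$\|\hat f_{\rm mix}\|^2\le Cd+C(\log\bar n)^\nu\Big(n\Lambda+m\frac{d\log n}n\Big).$$

The function $\hat f_{\rm mix}-\hat f_{\rm std}$ vanishes at all $\bar n$ inputs. Apply Lemma 1 to it and combine with (9). ∎

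## F Proofs of Theorems 2 and 3

Now put $D=\lceil14\log n\rceil$. Split the power series of $h$ at degree $D$. Every $f\in\mathcal H$ is then a sum $p+g$, where $p$ is a polynomial of degree at most $D$ and $g$ has norm at most $\|f\|$ for the kernel $\sum_{j>D}h_jt^j$.

**Lemma 6.** *Let the law of $x$ satisfy condition (ii) of Theorem 2. Let $\mu$ be a random signed measure supported on $B(x,1/8)$, with total variation $|\mu|$. Then*

$$\Big|\mathbb E\int g\,d\mu\Big|\le2n^{-2}\big(\mathbb E|\mu|^2\big)^{1/2}\|f\| .$$

*Proof.* Let $(x',\mu')$ be an independent copy. For the tail kernel, the squared norm of this functional is at most

$$\mathbb E\big[|\mu||\mu'|\min\{1,|\langle x,x'\rangle|+1/4\}^D\big]\le\mathbb E|\mu|^2\,\big(n^{-8}+(3/4)^{2D}\big)^{1/2}.$$

Finally, $(3/4)^{2D}\le n^{-8}$. ∎

Along a great circle, $p$ is a trigonometric polynomial $F$ of degree at most $D$. Videnskii's inequality (Borwein and Erdélyi, 1995, §5.1) implies that, for $0<a\le1$,

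$$|F'(\tau)|\le\frac{CD}a\max_{[-a,a]}|F|\qquad(|\tau|\le a/2).\tag{10}$$

### F.1 Proof of Theorem 2

By (i) and the Riesz theorem, there is a tangent field $v$ with $\mathbb E|v|^2\le A^2/d$ such that $\mathbb E\langle\nabla p,v\rangle=\operatorname{Cov}(p,y)$ for all $p$ of degree at most $D$.

By (10) and Hahn–Banach, there is a signed measure $\mu$ on $[-\sigma,\sigma]$ with $|\mu|\le CD/\sigma$ and $\int F\,d\mu=F'(0)$ for all such $F$. In particular, its total mass is zero. Let $\gamma_x$ be the unit speed geodesic from $x$ in direction $v(x)$, and put

$$Z_x(f)=|v(x)|\int f(\gamma_x(\tau))\,d\mu(\tau).$$

Then $\mathbb EZ_x(p)=\operatorname{Cov}(p,y)$. Write $M=AD/(\sigma\sqrt d)$. Applying Lemma 6 to $Z_x$ and to $(y-\mathbb Ey)\delta_x$ gives

$$|\mathbb EZ_x(f)-\operatorname{Cov}(f,y)|\le C(1+M)n^{-2}\|f\| .$$

Because $\mu$ has mass zero, we may subtract $y_i$ from $f$ in $Z_{x_i}(f)$. Cauchy–Schwarz and Markov's inequality for $\sum|v(x_i)|^2$ then give, with probability at least $0.999$ and for all $f$,

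$$\Big|\frac1n\sum_iZ_{x_i}(f)\Big|\le CM\,\hat L_{\rm rob}(f)^{1/2}.$$

For $z\in T(x)$, (1) gives

$$\|K(z,\cdot)-K(x,\cdot)\|^2\le2\sum_jh_j\min(1,j\sigma^2)\le C\sigma^{2\min(\nu,1)}.$$

Using mass zero again, $\mathbb E\|Z_x\|^2\le CM^2\sigma^{2\min(\nu,1)}$. So with probability at least $0.999$, the empirical and population means of $Z_x$ differ in norm by at most $CM\sigma^{\min(\nu,1)}/\sqrt n$.

This last bound dominates $(1+M)n^{-2}$, because $\sigma\ge1/n$ and $d\le n$. Combine the three estimates with $L_{\rm std}(f)\ge\operatorname{Var}(y)-2\operatorname{Cov}(f,y)$. ∎

### F.2 Proof of Theorem 3

By the density bound and concentration on the sphere, $P_x$ and the class-conditional laws $P_\pm$ satisfy (ii).

*Norm bound.* Take $\Omega^2=C_0\log n$. The ratio $\Phi(r)/\Phi(0)$ depends only on $\Omega^2r$. It is at least $1/2$ for $r\le\sigma^2$, and at most $e^{-\Omega^2/4}\le1/(4n)$ for $r\ge1/2$. On the separation event, $4\sum_iy_iK_\Omega(x_i,\cdot)/\Phi(0)$ is therefore feasible. Hence $\|\hat f\|^2\le Cn/\Phi(0)\le Cn(\log n)^\nu$.

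*Coupling the classes.* Transport between the classes is used in a related way by Cranko et al. (2019). Choose $r$ to be a large constant times $\sqrt{(\log n)/d}$, so that $r\le\sigma/4$ by assumption. By Lévy's inequality, every closed set $V$ has $U(V)\le n^{-2}$ or $U(V^r)\ge1-n^{-2}$, where $V^r$ is its closed $r$-neighborhood. Thus $P_+(V)-P_-(V^r)\le Bn^{-2}$. Strassen's theorem (1965) gives a coupling of $x^+\sim P_+$ and $x^-\sim P_-$ under which the event $E=\{\operatorname{dist}(x^+,x^-)\le r\}$ fails with probability at most $Bn^{-2}$.

On $E$, take the arc of half-length $\sigma/2$ centered at $x^+$ and passing through $x^-$. It lies in $T(x^+)\cap T(x^-)$. By (10) and Hahn–Banach, it carries a signed measure $\mu=\mu^+-\mu^-$, chosen measurably, with

$$p(x^+)-p(x^-)=\int p\,d\mu\quad(\deg p\le D),\qquad|\mu|\le M:=CrD/\sigma .$$

Put $\mu=0$ off $E$. Using Lemma 6 on $E$ and $|f|\le\|f\|$ off $E$, we obtain

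$$2\,\mathbb E[yf(x)]\le\mathbb E\int f\,d\mu+C(1+M)n^{-2}\|f\| .$$

*Using the margin constraints.* Define

$$Z_{x,-1}(f)=\mathbb E\Big[\int f\,d\mu^+\,\Big|\,x^-=x\Big],\qquad Z_{x,+1}(f)=-\mathbb E\Big[\int f\,d\mu^-\,\Big|\,x^+=x\Big].$$

These functionals have norm at most $M$, and $2\,\mathbb EZ_{x,y}(f)=\mathbb E\int f\,d\mu$. Every feasible $f$ has $Z_{x_i,y_i}(f)\le0$ for all $i$. With probability at least $0.999$, the empirical and population means of $Z_{x,y}$ differ in norm by at most $CM/\sqrt n$. Since $M\ge n^{-1/2}$, we get

$$\mathbb E[y\hat f(x)]\le CM\|\hat f\|/\sqrt n\le\frac{C(\log n)^{(3+\nu)/2}}{\sigma\sqrt d}.\qquad∎$$

**A consistent version.** Replace $P$ by the empirical law of $n^3$ independent draws from $P$. By (ii), these atoms are pairwise at distance at least $1$ with probability at least $1-n^{-2}$. Then a smooth classifier in $\mathcal H$ has zero robust error.

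With probability at least $1-1/n$, the training sample repeats no atom. Conditional on this, and averaged over the atoms, it is an independent sample from $P$. Finally, with probability at least $0.999$, the replacement changes $\mathbb E[yf(x)]$ by at most $Cn^{-3/2}\|f\|$ for all $f$. So the bound of Theorem 3 holds for this consistent problem, with probability at least $0.98$ over the atoms and the sample.
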